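# Belief-Based Equilibria in Finite Dynamic Games with Hidden Actions: Existence Conditions, Genericity and Converses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite stochastic dynamic games with asymmetric information and hidden actions. Ouyang, Tavafoghi and Teneketzis gave a sequential decomposition whose solutions, when there are any, are Bayesian Nash equilibria that use the common history only through a vector of beliefs. We give two conditions on the dynamics and the information under which, for all utilities, the decomposition has a solution along the beliefs it generates, and this solution is a sequential equilibrium. The conditions allow signaling. They hold for almost all transition and observation kernels if each period has at least two states. In three standard classes of information structures they hold for every game, after an arbitrarily small change of the uniform weights in the belief update.

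We also prove two converses, in which a passive agent is added and utilities may depend on the compressed private information. In the standard classes the first condition is automatic, and the second is necessary and sufficient for existence to survive ending the game, at any date, with a round of noisy public reports. Given the first condition, the second is necessary and sufficient without reports if every period either resets the belief or signals in a nondegenerate way.

## 1 Introduction

We study games in which finitely many agents jointly control a finite Markov system over a finite horizon. The agents receive private and common noisy observations, and need not see one another's actions.

Two features make these games difficult. Histories grow with time, and the inference drawn from a history depends on the strategies that produced it. Ouyang, Tavafoghi and Teneketzis (2023), henceforth OTT, compress each agent's private information and replace the common history by a common information based (CIB) belief. Strategies that use only these data are called sufficient information based (SIB). Their main result, Theorem 2, says that a solution of certain backward equations is a Bayesian Nash equilibrium in SIB strategies (SIB-BNE).

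That theorem is conditional. OTT establish solvability in one two-stage example, and they leave perfect Bayesian equilibria of their general model as an open problem. In this paper we replace the solvability hypothesis by conditions that do not involve the utilities, and we strengthen the conclusion to sequential equilibrium. We then show in what sense the conditions are necessary.

### 1.1 Related Literature

Nayyar et al. (2014) prove that belief-based equilibria exist when the common belief is independent of the strategies. Ouyang et al. (2017), Tavafoghi et al. (2018) and Vasal et al. (2019) develop decompositions that allow signaling, and the first two give existence results for subclasses. Ouyang et al. (2017) also introduce signaling-free beliefs, of which our reference beliefs are a version for hidden actions.

Tang et al. (2023) show by example that belief-based equilibria may not exist, and identify some instances where they do. They credit an earlier example of this kind to Maskin and Tirole. A general existence claim in Vasal (2020) conflicts with their example, and we do not use it. In that example two histories lead to the same belief but require different play. Our converses turn this mechanism into a general construction.

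Tang et al. (2024) prove the existence of sequential equilibria under mutually sufficient compressions that are independent of the strategies, and ask what can be guaranteed for compressions that depend on them. The fixed-point step of our Theorem 1 follows their method and that of Selten (1975). A recent existence result for delayed sharing (arXiv:2612.10104) concerns Nash equilibria in behavioral strategies.

For uncompressed histories it is well known that the public belief factors into a chance term and one term per agent; see Kovařík et al. (2022). We derive this factorization for sufficient private information.

### 1.2 Contribution

Our conditions, (C1) and (C2) below, let the CIB belief depend on the strategies. They restrict only which common histories it tells apart.

1. Under (C1) and (C2), for all utilities, the decomposition has a solution along the beliefs it generates, and the solution is a sequential equilibrium (Theorem 1).
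2. With at least two states in each period, the conditions hold for almost all kernels (Theorem 2(a)). The beliefs and their update are then exactly those of OTT.
3. Suppose there is one informed agent, or conditional independence, or noisy monitoring. Then the conditions hold for all kernels once the uniform weights in the update are changed slightly, independently of the utilities (Theorem 2(b)).
4. Allow one additional passive agent, and utilities that depend on the compressed private information. In the three classes above, (C2) is equivalent to existence for all utilities in every truncation of the game that ends with noisy reports (Theorem 3). Under (C1) and a nondegeneracy assumption, the equivalence holds without truncation or reports (Theorem 4).

We also settle the example of OTT. They prove existence when its parameter exceeds 24. We show that a SIB-BNE exists exactly when the parameter is zero or has absolute value at least $3/5$.

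These are existence results, and they do not give a one-pass backward algorithm. In Theorem 2(a) the belief distinguishes all common histories. Theorem 4 shows that, under its assumptions, forgetting during a signaling period destroys existence for some utilities.

### 1.3 Organization

Section 2 gives the model and Section 3 the plan. Section 4 treats information compression, and Section 5 contains the theorems. Section 6 gives examples, and Section 7 covers games without common observations. The construction behind the converses is in the Appendix.

## 2 Model

### 2.1 System Dynamics

The agents are $i=1,\dots,N$ and the periods are $t=1,\dots,T$. All sets are finite. The initial state has law $\mu_0$, and $X_{t+1}\sim P_t(\cdot\mid X_t,A_t)$, where $A_t$ is the action profile. Before acting at $t$, agent $i$ privately observes $Y^i_t\sim O^i_t(\cdot\mid X_t,A_{t-1})$, and everyone observes $Z_t\sim O^c_t(\cdot\mid X_t,A_{t-1})$. All noises are independent. We call $\mu_0,P_t,O^i_t,O^c_t$ the *kernels*.

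### 2.2 Information Structure

The common history is $C_t=Z_{1:t}$, and agent $i$ knows $H^i_t=(C_t,Y^i_{1:t},A^i_{1:t-1})$. He keeps a summary
$$S^i_t=\phi^i_t(S^i_{t-1},Y^i_t,Z_t,A^i_{t-1}),$$
whose values we call *types*. Put $\omega_t=(X_t,S_t)\in\Omega_t$, and let $Q_t(\omega',z\mid\omega,a)$ be the law of $(\omega_{t+1},Z_{t+1})$ given $(\omega_t,A_t)$. A *structure* consists of the sets, the kernels and the summaries.

### 2.3 Strategies and Utilities

A strategy maps each $H^i_t$ to a distribution over actions. It is *fully mixed* if all these distributions have full support. A history is *feasible* if it has positive probability under fully mixed profiles. Let $\mathcal C_t$ be the set of feasible common histories at $t$, and write $cz$ for $c$ followed by $z$.

A *prescription* $\gamma$ specifies a distribution $\gamma^j(\cdot\mid s^j)$ over actions for each agent and type. A profile $g$ is *compressed* if it is given by one prescription $g_c$ for each common history $c$.

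Agent $i$ maximizes the expectation of $\sum_t u^i_t(\omega_t,A_t)$. This includes the utilities $u^i_t(X_t,A_t)$ of OTT. The two forms coincide when $S_t$ is a function of $X_t$.

### 2.4 Equilibrium Concept

A profile is a BNE if no agent gains by switching to any other strategy, compressed or not. It is a *sequential equilibrium* (Kreps and Wilson 1982) if it is a limit of fully mixed profiles whose Bayesian beliefs converge, and each agent's strategy is optimal at every feasible $h^i_t$ under the limit belief.

### 2.5 Special Cases

*1) One informed agent.* Agent 1 observes the state, and $S^1_t=X_t$. The other agents have no private observations and have constant summaries. Their actions are commonly observed or affect only utilities.

*2) Local states.* The state is $(X^1_t,\dots,X^N_t)$, with independent initial components. Agent $i$ observes $X^i_t$, and $S^i_t=X^i_t$. Independently across agents, $X^i_{t+1}$ is drawn given $(X^i_t,A^i_t)$, and a common signal $Z^i_t$ is drawn given $(X^i_t,A^i_{t-1})$.

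*3) Correlated types.* The state $(X^1,\dots,X^N)$ is static and has a prior with full support. Agent $i$ observes $X^i$, and $S^i_t=X^i$. The common observation consists of an independent signal, with full support, of each agent's last action.

## 3 Objective and Methodology

### 3.1 Objective

We ask which structures have a solvable decomposition for all utilities.

### 3.2 Methodology

- **Step 1.** We show that an agent's strategy affects the common belief only by reweighting his own types.
- **Step 2.** We use this to read a strategy-independent reference belief off the CIB belief.
- **Step 3.** We find an equilibrium that depends on the reference belief and rewrite it as a SIB profile. For the converses, we design utilities that require different play at equal CIB beliefs.
- **Step 4.** We test the conditions on examples.

## 4 Compression of Private and Common Information

### 4.1 Sufficient private information (Step 1)

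Throughout, the summaries are assumed sufficient in the sense of OTT.

**Definition 1.** The summaries are *sufficient* if $\mathbb P^g(\omega_t\mid h^i_t)=\mathbb P^g(\omega_t\mid s^i_t,c_t)$ for every compressed $g$, every $i$, and every $h^i_t$ of positive probability.

For a fully mixed compressed profile $g$ and $c\in\mathcal C_t$, let $p^g_c$ be the law of $\omega_t$ given $c$. Its support does not depend on $g$. Define
$$F_t(p,\gamma,z)(\omega')=\sum_{\omega,a}p(\omega)\prod_j\gamma^j(a^j\mid s^j)\,Q_t(\omega',z\mid\omega,a),$$
and let $\bar F_t$ be $F_t$ normalized to total mass one, when $F_t\neq0$. Then
$$p^g_{cz}=\bar F_t(p^g_c,g_c,z).\tag{1}$$

Part (i) of the next lemma is essentially Lemma 1 of OTT.

**Lemma 1.** *Let $g$ and $g'$ be fully mixed compressed profiles.*

*(i) Let $\hat g^i$ be any strategy. If $h^i_t$ has common part $c$, type $s^i$, and positive probability under $(\hat g^i,g^{-i})$, then the law of $\omega_t$ given $h^i_t$ under that profile is $p^g_c(\cdot\mid s^i)$.*

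*(ii) If $g$ and $g'$ differ only for agent $j$, then $p^g_c(\omega)=p^{g'}_c(\omega)\,p^g_c(s^j)/p^{g'}_c(s^j)$ on their common support.*

*Proof.* In the probability of a complete history, agent $i$'s strategy contributes a factor that depends only on $h^i_t$. This factor cancels when we condition on $h^i_t$. We may therefore replace $\hat g^i$ by $g^i$, and Definition 1 gives (i). By (i), $p^g_c(\cdot\mid s^j)=p^{g'}_c(\cdot\mid s^j)$, which is (ii). ∎

### 4.2 CIB belief system (Step 2)

OTT compute agent $i$'s CIB belief as if he chose his own actions uniformly. By Lemma 1, any fully mixed compressed choice gives him the same belief conditional on his type. We therefore allow other weights.

**Definition 2.** A fully mixed compressed profile $g$ is *regular* if, in each period, $g_c$ depends only on $p^g_c$. Fix a regular profile $\nu$, called the *weights*. The *reference belief* at $c$ is $\rho_c=p^\nu_c$. Its distinct values in a period are the *nodes* of that period. A compressed profile is *node-based* if, in each period, $g_c$ depends only on $\rho_c$.

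The uniform profile is regular. By (1), $\rho_{cz}$ depends only on $(\rho_c,z)$. We call this pair an *edge*, with tail $\rho_c$ and head $\rho_{cz}$.

For a fully mixed compressed profile $g$, put
$$\pi^{g,i}_c=p_c^{(\nu^i,g^{-i})},\qquad \pi^g_c=(\pi^{g,1}_c,\dots,\pi^{g,N}_c).$$
Let $B^i_c$ be the closure of the set of all $\pi^{g,i}_c$. Our conditions are the following, for all $t$ and all $c,c'\in\mathcal C_t$.

> **(C1)** If $\rho_c\ne\rho_{c'}$, then $B^i_c\cap B^i_{c'}=\emptyset$ for some $i$.
>
> **(C2)** If $\rho_c=\rho_{c'}$, then $p^g_c=p^g_{c'}$ for every fully mixed node-based $g$.

We use nonuniform weights in the definition below only when (C1) holds. A vector $\pi\in\prod_iB^i_c$ then determines $\rho_c$, so we may set $\nu_t(\pi)=\nu_c$. In all other cases $\nu_t(\pi)$ is uniform.

**Definition 3.** A *SIB profile* assigns a prescription $\sigma_t(\pi)$ to each $\pi\in\Delta(\Omega_t)^N$. Its *CIB beliefs* start from $\pi^i_c=\rho_c$ at $t=1$ and evolve by $\pi_{cz}=\psi_{t+1}(\pi_c,z)$, where
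$$\psi^i_{t+1}(\pi,z)=\bar F_t\big(\pi^i,(\nu^i_t(\pi),\sigma^{-i}_t(\pi)),z\big)\tag{2}$$
whenever the right side is defined. Otherwise $\psi^i_{t+1}(\pi,z)$ may be any distribution. The profile is a *SIB-BNE* if $c\mapsto\sigma_t(\pi_c)$ is a BNE.

With uniform weights this is the definition of OTT, including the freedom after zero-probability observations granted by their Remarks 3 and 8.

**Lemma 2.** *For every fully mixed compressed $g$ there are positive functions $r^j_c$ and $f^i_c$ such that*
$$p^g_c(x,s)=\rho_c(x,s)\prod_jr^j_c(s^j),\qquad \pi^{g,i}_c(x,s)=\rho_c(x,s)f^i_c(s^{-i}),\tag{3}$$
*and $r^j_c\to1$ as $g\to\nu$. If $\{s:\rho_c(s)>0\}$ is a product set, then $f^i_c$ is proportional to $\prod_{j\ne i}r^j_c$ on it.*

*Proof.* Move the agents from $\nu$ to $g$ one at a time, and apply Lemma 1(ii). This gives (3), with factors that are ratios of marginals and tend to 1. Lemma 1(ii) also shows that $p^g_c/\pi^{g,i}_c$ depends only on $s^i$. Hence $\prod_{j\neq i}r^j_c/f^i_c$ is a function of $s^i$ alone and also a function of $s^{-i}$ alone. On a product set it must be constant. ∎

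**Definition 4.** A structure is *standard* if one of the following holds.

- *One informed agent.* The summary $S^j_t$ is constant for all $j\ne1$ and all $t$.
- *Conditional independence.* The state is $(X^1_t,\dots,X^N_t)$. Each $p^g_c$ is the product of its marginals on the pairs $(x^j,s^j)$, and the $j$-th marginal depends on $g$ only through $g^j$.
- *Noisy monitoring.* For each feasible $c$ there is a product set $R_c$ such that, under every compressed profile $g$ (fully mixed or not), $\mathbb P^g(s,c)>0$ exactly when $s\in R_c$.

The three cases of Section 2.5 belong to these three classes, in order. The second class also contains the model with observed actions of Vasal et al. (2019). In every standard structure, $\{s:\rho_c(s)>0\}$ is a product set.

**Lemma 3.** *A standard structure satisfies (C1) for all weights.*

*Proof.* Suppose $B^i_c\cap B^i_{c'}\neq\emptyset$ for all $i$. We show that $\rho_c=\rho_{c'}$.

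With one informed agent, (3) gives $B^1_c=\{\rho_c\}$ and $B^1_{c'}=\{\rho_{c'}\}$.

Under conditional independence, every element of $B^i_c$ has the same $i$-th marginal as $\rho_c$. Thus $\rho_c$ and $\rho_{c'}$ are products of the same marginals.

Under noisy monitoring, compactness bounds $\mathbb P^g(s,c)$ away from zero on $R_c$, uniformly in $g$. So every element of $B^i_c$ has the form $\rho_cf(s^{-i})$ with $f$ positive on $R_c$. It follows that $R_c=R_{c'}$ and that, for each $i$, $\rho_{c'}$ equals $\rho_c$ times a positive function of $s^{-i}$. This function is $\rho_{c'}(s)/\rho_c(s)$. It depends on no coordinate of the product set $R_c$, so it is constant and equals 1. ∎

The last argument is the classical one that full conditionals determine a positive joint law (Brook 1964).

## 5 Sequential decomposition (Step 3)

For a SIB profile $\sigma$ with update $\psi$, let $V^i_{T+1}=0$ and
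$$q^i_t(\pi,s^i,a^i)=\sum_{\omega,a^{-i}}\pi^i(\omega\mid s^i)\prod_{j\ne i}\sigma^j_t(\pi)(a^j\mid s^j)\Big[u^i_t(\omega,a)+\sum_{\omega',z}Q_t(\omega',z\mid\omega,a)V^i_{t+1}\big(\psi_{t+1}(\pi,z),s'^i\big)\Big].\tag{4}$$
The decomposition of OTT requires
$$V^i_t(\pi,s^i)=\sum_{a^i}\sigma^i_t(\pi)(a^i\mid s^i)\,q^i_t(\pi,s^i,a^i)=\max_{a^i}q^i_t(\pi,s^i,a^i).\tag{5}$$

**Definition 5.** The triple $(\sigma,\psi,V)$ is a *solution* if (5) holds at $\pi=\pi_c$ for every feasible common history $c$, on or off the equilibrium path, and for all $i$ and $s^i$ with $\pi^i_c(s^i)>0$.

One could also demand (5) at beliefs that $\sigma$ never generates, as OTT do in their proof. Section 7 shows that this stronger system can be unsolvable even under (C1) and (C2).

### 5.1 Existence of a solution

**Theorem 1.** *Suppose (C1) and (C2) hold. Then, for all utilities, the decomposition has a solution whose profile is a sequential equilibrium, and hence a SIB-BNE. Agent $i$'s equilibrium belief about $\omega_t$ is $\pi^i_c(\cdot\mid s^i)$ whenever $\pi^i_c(s^i)>0$.*

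*Proof.* **A perturbed fixed point.** For small $\varepsilon>0$, let $G_\varepsilon$ be the set of node-based profiles that give every action probability at least $\varepsilon$. The nodes do not depend on the profile, so $G_\varepsilon$ is compact and convex.

If $g\in G_\varepsilon$, then $(\nu^i,g^{-i})$ is fully mixed and node-based. By (C2), $\pi^g_c$ depends only on the node $\rho=\rho_c$, and we denote it by $\pi^g_\rho$.

For $\rho(s^i)>0$, define $q^{g,i}_t(\rho,s^i,a^i)$ and $V^{g,i}_t(\rho,s^i)$ backward in time by (4) and the first equality in (5). In these formulas use the belief $\pi^g_\rho$ and the prescription $g_\rho$, and evaluate the next value at the head of the edge $(\rho,z)$. Every next type that occurs in (4) with positive weight has positive probability under that head. So these quantities are well defined. They are continuous in $g$ and bounded uniformly in $\varepsilon$.

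Map $g$ to the set of $\hat g\in G_\varepsilon$ that maximize $\sum_{a^i}\hat g^i_\rho(a^i\mid s^i)q^{g,i}_t(\rho,s^i,a^i)$ at every such $(t,\rho,i,s^i)$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

Let $g_n$ be fixed points for a sequence $\varepsilon_n\to0$. Actions that do not maximize $q^{g_n,i}_t$ have probability $\varepsilon_n$. Hence, for some $\eta_n\to0$,
$$q^{g_n,i}_t(\rho,s^i,a^i)\le V^{g_n,i}_t(\rho,s^i)+\eta_n.\tag{6}$$
Pass to a subsequence along which $g_n$, $\pi^{g_n}$, $q^{g_n}$, $V^{g_n}$ and the Bayesian beliefs at all feasible $h^i_t$ converge. Call the first four limits $g,\pi,q,V$.

**Sequential rationality.** Fix a feasible $h^i_t$, with node $\rho$ and type $s^i$, and any continuation strategy $\hat g^i$. Let the others play $g_n^{-i}$, and let agent $i$ play $g^i_n$ before $t$ and $\hat g^i$ from $t$ on. By Lemma 1(i), for $\tau\ge t$,
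$$\mathbb E\big[u^i_\tau+V^{g_n,i}_{\tau+1}(\rho_{C_{\tau+1}},S^i_{\tau+1})\mid H^i_\tau,A^i_\tau\big]=q^{g_n,i}_\tau(\rho_{C_\tau},S^i_\tau,A^i_\tau).$$
Sum over $\tau$ and use (6). The continuation payoff at $h^i_t$ is at most $V^{g_n,i}_t(\rho,s^i)+T\eta_n$, and it equals $V^{g_n,i}_t(\rho,s^i)$ when $\hat g^i=g^i_n$.

Continuation payoffs are continuous in the belief and the continuation profile. In the limit, $g^i$ earns $V^i_t(\rho,s^i)$ and no strategy earns more. Thus $g$ is a sequential equilibrium. The assertion about beliefs follows from Lemma 1(i) by taking limits.

**SIB form.** We have $\pi_{\rho_c}\in\prod_iB^i_c$. By (C1), distinct nodes of a period have distinct vectors $\pi_\rho$. We may therefore define
$$\sigma_t(\pi_\rho)=g_\rho,\qquad \psi_{t+1}(\pi_{\rho_c},z)=\pi_{\rho_{cz}},\qquad V^i_t(\pi_\rho,s^i)=V^i_t(\rho,s^i).$$
Apply (1) to $(\nu^i,g_n^{-i})$ and let $n\to\infty$. This gives (2) wherever its right side is defined. At all other arguments, extend $\sigma$ and $V$ arbitrarily and extend $\psi$ in accordance with (2).

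The SIB profile $\sigma$ generates the beliefs $\pi_{\rho_c}$ and the profile $g$. When $\pi^i_\rho(s^i)>0$, the recursion for $q^{g_n}$ converges to (4). The definition of $V^{g_n}$ and (6) then give (5). ∎

### 5.2 Structures that satisfy the conditions

If $p^g_c$ does not depend on $g$, as in Nayyar et al. (2014), then $B^i_c=\{\rho_c\}$ and both conditions hold. The next theorem covers games with signaling.

**Theorem 2.** *(a) Use uniform weights and fix the finite sets, with at least two states in each period. For all kernels outside a closed set of Lebesgue measure zero, (C1) and (C2) hold for every choice of sufficient summaries. They also hold for almost all kernels within the local-state family of Section 2.5, if each local state has at least two values in each period.*

*(b) Every standard structure satisfies (C1) and (C2) for some weights arbitrarily close to the uniform ones.*

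*In each case the conclusion of Theorem 1 holds for all utilities at once.*

*Proof.* (a) We may restrict attention to strictly positive kernels, under which all histories are feasible. We first construct one such choice for which $\rho_c$ determines $c$.

Single out a state $x^*$ in each period. Let $\mu_0$ and all private observations be uniform, and let actions have no effect. The next state is $x^*$ with probability $2/3$ from $x^*$, and with probability $1/3$ from any other state. The remaining mass is spread uniformly. Let $Z_t$ have a positive law $\lambda_t$ when $X_t=x^*$, and let it be uniform otherwise.

The odds of $x^*$ given $cz\in\mathcal C_t$ equal $\lambda_t(z)$ times a positive, strictly increasing function of the odds given $c$. At $t=1$ they are proportional to $\lambda_1(z)$. Choosing each $\lambda_t$ in turn outside finitely many hyperplanes makes the odds distinct across $\mathcal C_t$.

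Under uniform play in this example, private observations and actions are independent of the states and common observations. So $\rho_c(x^*\mid s)=\rho_c(x^*)$ for any summaries.

Now fix summaries, distinct $c,c'\in\mathcal C_t$, and a type profile $s$ that can occur with both. The difference $\rho_c(x^*\mid s)-\rho_{c'}(x^*\mid s)$ is a rational function of the kernels, and it is nonzero in the example. Its zeros therefore lie in a proper algebraic subset. Up to relabeling there are finitely many summaries, so we can discard all these subsets at once.

For the remaining kernels, let the summaries be sufficient. By (3), every $\pi\in B^i_c$ is supported on type profiles that can occur with $c$, and satisfies $\pi(x^*,s)=\rho_c(x^*\mid s)\pi(s)$ for each of them. Hence $B^i_c\cap B^i_{c'}=\emptyset$ whenever $c\neq c'$, which gives (C1). Since $\rho_c\in B^i_c$, distinct histories have distinct nodes, which gives (C2).

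In the local-state family, (C1) follows from Lemma 3. Use the example above in each component. It shows that, for $c\neq c'$, the rational function $\rho_c-\rho_{c'}$ is not identically zero on the family. So (C2) holds almost everywhere.

(b) Define equivalence relations on $\mathcal C_1,\mathcal C_2,\dots$ in turn. For $c,c'\in\mathcal C_t$, put $c\sim c'$ if $p^g_c=p^g_{c'}$ for every fully mixed compressed $g$ that is constant on the classes of all earlier periods.

Let $G$ be the set of fully mixed compressed profiles that are constant on all classes. It is a product of open simplices and contains the uniform profile. Since $p^g_c$ depends only on earlier prescriptions, $c\sim c'$ holds exactly when $p^g_c=p^g_{c'}$ for all $g\in G$.

For $c\not\sim c'$, the equation $p^g_c=p^g_{c'}$ defines a proper algebraic subset of $G$. Choose $\nu\in G$ outside these finitely many subsets. Almost every element of $G$ qualifies.

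The level sets of $c\mapsto p^\nu_c$ are then exactly the classes. Thus $\nu$ is regular, the fully mixed node-based profiles are the elements of $G$, and (C2) holds. Lemma 3 gives (C1). ∎

**Remark 1.** In (a) the kernels are positive, so (2) is defined at every generated belief and no choice of off-path update is involved. In (b) the game is unchanged. Only the factor $1/|\mathcal A^i_t|$ in the update of OTT is replaced, by a nearby number that depends on the action, the type and the current belief.

### 5.3 Necessity

In this subsection the weights are uniform.

An *observer* is an additional agent with finitely many actions, no private observations and a constant summary. His actions affect only utilities. Adding him preserves sufficiency, the nodes, (C1) and (C2). A structure has the *existence property* if a SIB-BNE exists for every added observer and all utilities.

For $t\le T$, the *report extension at $t$* agrees with the structure up to and including the observations of period $t$. Each agent $j$ then chooses a hidden report in $\{0,1\}$. The common signal $Z^j_{t+1}\in\{0,1\}$ equals this report with probability $2/3$, independently across agents. There are no new private observations, $X_{t+1}=(X_t,Z_{t+1})$ and $S_{t+1}=S_t$. Period $t+1$ is the last.

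**Theorem 3.** *A standard structure satisfies (C2) if and only if all its report extensions have the existence property.*

Reports are not needed when the structure has enough signaling of its own. A *direction* of agent $i$ is an array $v(a^i\mid s^i)$ whose sum over $a^i$ is zero for each type. It displaces the posterior by
$$D(p,\gamma,v,z)=\frac{d}{d\theta}\Big|_{\theta=0}\bar F_t\big(p,(\gamma^i+\theta v,\gamma^{-i}),z\big).$$
The displacement of an edge $(\rho,z)$ is this vector with $p=\rho$ and $\gamma$ uniform.

Call a period a *reset* if $p^g_c=\rho_c$ for all its common histories and all fully mixed compressed $g$. Period 1 is a reset. Call a period *signaling* if both of the following hold.

- Every edge into it has nonzero displacement in some direction.
- For any two distinct edges into it with the same tail and head, some direction gives nonzero displacements that are not positive multiples of each other.

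The second requirement is vacuous when the current common observation is part of the state.

**Theorem 4.** *Suppose (C1) holds and every period is a reset or is signaling. The following are equivalent.*

1. *The structure has the existence property.*
2. *Condition (C2) holds.*
3. *No node of a signaling period has two incoming edges.*

Both theorems rest on the next lemma, which is proved in the Appendix.

**Lemma 4.** *Let $g$ be regular, $t<T$, $p^*\in\Delta(\Omega_{t+1})$ and $n\in\{1,2\}$. For $k\le n$, let $c_k\in\mathcal C_t$ and let $v_k$ be a direction of an agent $i_k$. Suppose the beliefs $p_k=p^g_{c_k}$ are distinct. Put*
$$E_k=\{z:p^g_{c_kz}=p^*\},\qquad D_{kz}=D(p_k,g_{c_k},v_k,z)\quad(z\in E_k).$$
*Suppose that $\pi^g_{c_kz}$ is the same vector for all $k$ and all $z\in E_k$, and that one of the following holds:*

*(a) $n=2$, and for each $k$ some $D_{kz}$ is nonzero;*

*(b) $n=1$, and two of the $D_{1z}$ are nonzero and are not positive multiples of each other.*

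*Then the existence property fails.*

*Proof of Theorem 3.* In a report extension, the signals multiply agent $i$'s posterior by a likelihood that depends only on $(s^{-i},c,z)$. So the summaries remain sufficient. The signals are independent across agents given the reports and have full support, so each class in Definition 4 is preserved.

Suppose (C2) holds. In the last period of an extension, $\rho_{cz}$ is the product of $\rho_c$ and the point mass at $z$. Two histories therefore share a node only if they share the previous node and the last signal. By (1), the extension satisfies (C2). Lemma 3 and Theorem 1 give the existence property.

Conversely, suppose $\rho_{c_1}=\rho_{c_2}$ in period $t$, but $p^g_{c_1}\ne p^g_{c_2}$ for some fully mixed node-based $g$. The difference is a rational function on the segment from $\nu$ to $g$, so we may take $g$ arbitrarily close to $\nu$. Histories at different nodes then have different beliefs $p^g_c$, and hence $g$ is regular.

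By Lemma 2, the functions $\chi^j=r^j_{c_2}/r^j_{c_1}$ are close to 1 and satisfy
$$p^g_{c_2}=p^g_{c_1}\prod_j\chi^j,\qquad \pi^{g,i}_{c_2}\propto\pi^{g,i}_{c_1}\prod_{j\ne i}\chi^j.\tag{7}$$

Consider the report extension at $t$, and keep $g$ before $t$. At histories with belief $p^g_{c_1}$, let type $s^j$ report so that $Z^j_{t+1}=1$ has probability $\chi^j(s^j)/2$. This number lies in $(1/3,2/3)$, so the report is fully mixed. Use uniform prescriptions everywhere else from period $t$ on. The resulting profile is regular.

Let $z=(1,\dots,1)$. By (7), the histories $c_1z$ and $c_2z$ have the same belief $p^*$ and the same vector $\pi^g$. The state records the signal, so $E_1=E_2=\{z\}$.

Since $p^g_{c_1}\neq p^g_{c_2}$, some agent has two types of positive probability at these histories. Raising the report probability of one of these types gives a nonzero displacement at both histories. Lemma 4(a) applies. ∎

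*Proof of Theorem 4.* Theorem 1 shows that statement 2 implies statement 1.

Assume statement 3. We prove (C2) by induction on the period. It is immediate at a reset. In a signaling period, two histories at the same node have the form $cz$ and $c'z$ with $\rho_c=\rho_{c'}$. For fully mixed node-based $g$ we have $g_c=g_{c'}$, and $p^g_c=p^g_{c'}$ by induction. Equation (1) gives $p^g_{cz}=p^g_{c'z}$.

Finally, suppose a node $p^*$ of a signaling period has two incoming edges. Apply Lemma 4 with $g=\nu$, for which $\pi^g_c=(\rho_c,\dots,\rho_c)$. Use case (a) if the tails differ and case (b) if they coincide. Thus statement 1 implies statement 3. ∎

## 6 Illustrative examples (Step 4)

### 6.1 Model

We revisit the zero-sum example of OTT, writing $\lambda$ for their parameter $c$.

Alice observes a uniform $X_1\in\{-1,1\}$ and takes a hidden action $A\in\{-1,1\}$. The next state is $X_2=X_1A$. A common signal $Z\in\{-1,1\}$ equals $X_1$ with probability $0.8$, and Bob then chooses $B\in\{-1,1\}$. Alice receives $\lambda$ if $A=1$. She also receives 2 if $X_2=B=1$, and 1 if $X_2=B=-1$. Her summary is the current state, and Bob's is constant.

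### 6.2 Existence of SIB-BNE

Let $\alpha_\pm=\mathbb P(A=\pm1\mid X_1=\pm1)$ and $\beta_\pm=\mathbb P(B=1\mid Z=\pm1)$. After $Z=\pm1$, Bob assigns probability $q_\pm=0.8\alpha_\pm+0.2\alpha_\mp$ to $X_2=1$. With uniform weights, Alice's CIB belief about $X_2$ is uniform after both signals. So the profile $(\alpha,\beta)$ is SIB exactly when $q_-\ne q_+$ or $\beta_-=\beta_+$.

**Proposition 1.** *With uniform weights, a SIB-BNE exists if and only if $\lambda=0$ or $|\lambda|\ge3/5$. If Alice's weights satisfy $\nu(-1\mid-1)\neq\nu(1\mid1)$, one exists for every $\lambda$.*

*Proof.* Alice's expected payoff is
$$J=\tfrac\lambda2(1-\alpha_-+\alpha_+)+\tfrac12\sum_{z=\pm}\big[1-q_z+\beta_z(3q_z-1)\big],$$
so
$$2\,\partial J/\partial\alpha_\pm=\pm\lambda-1+2.4\beta_\pm+0.6\beta_\mp.$$
Exchanging the two signs replaces $\lambda$ by $-\lambda$, up to an additive constant. So assume $\lambda\ge0$. The signs of these derivatives and of $3q_z-1$ show that the following are saddle points.

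| Range | $(\alpha_-,\alpha_+)$ | $(q_-,q_+)$ | $(\beta_-,\beta_+)$ |
|---|---|---|---|
| $0\le\lambda<3/5$ | $(1/3,\,1/3)$ | $(1/3,\,1/3)$ | $(1/3+5\lambda/9,\ 1/3-5\lambda/9)$ |
| $3/5\le\lambda\le7/5$ | $(1/6,\,1)$ | $(1/3,\,5/6)$ | $(5(1+\lambda)/12,\ 0)$ |
| $\lambda\ge7/5$ | $(0,\,1)$ | $(1/5,\,4/5)$ | $(1,\,0)$ |

The last two rows are SIB, and the first is SIB only for $\lambda=0$.

The saddle point in the first row is interior. Saddle points are interchangeable, so in this range every optimal strategy must make the opponent indifferent. The indifference equations have a unique solution, so there is no other BNE. This proves the first claim.

With the unequal weights, the two signals give different reference beliefs. Then (C2) holds, and Lemma 3 and Theorem 1 apply. ∎

### 6.3 The role of (C1)

Condition (C2) alone does not give existence, and reweighting does not repair every structure.

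At $t=1$, agents 1 and 2 choose hidden actions $a^1,a^2\in\{0,1\}$. A common signal $Z\in\{-1,1\}$ equals 1 with probability $(1+a^1+a^2)/4$, and $X_2=a^1a^2Z$. Both agents observe $X_2$, which is their type. Agent 3 sees only $Z$, chooses $B\in\{-1,1\}$, and receives $BX_2$. Agent $i\in\{1,2\}$ receives $a^i(2+a^{3-i})/8$ at $t=1$ and $-B$ at $t=2$. The two signals give different reference beliefs, so (C2) holds.

Let $y_i=\mathbb P(A^i=1)$ and $d=\mathbb E[B\mid Z=1]-\mathbb E[B\mid Z=-1]$. Agent $i$'s gain from action 1 is $(2+y_{3-i})/8-d/4$. Consider a BNE.

If $y_1y_2>0$, then $d=2$ and both gains are negative, which is impossible. If $y_i>0=y_{3-i}$, then agent $i$'s gain is nonnegative and the other agent's gain is strictly larger, which is also impossible. So $y_1=y_2=0$, and this requires $d\ge1$.

Under such a profile, whatever first-period weights are used in (2), every component of the CIB belief is the point mass at $X_2=0$ after both signals. A SIB profile therefore has $d=0$. Hence there is no SIB-BNE.

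## 7 The case with no common observations

If there are no common observations, each $\mathcal C_t$ is a singleton and both conditions are trivial. Theorem 1 then gives an unconditional counterpart of Corollary 1 of OTT.

**Corollary 1.** *Without common observations, for all utilities, the decomposition has a solution in the sense of Definition 5 whose profile is a sequential equilibrium.*

In this case the existence of a compressed sequential equilibrium also follows from Tang et al. (2024).

**Remark 2.** Equation (5) cannot be required at all beliefs, even here. Let Alice take hidden actions $A_1,A_2\in\{0,1\}$, with $X_{t+1}=A_t$, and let her type be the state. At $t=3$, Bob chooses $B\in\{0,1\}$ and wins 1 from Alice if $B=X_3$. Alice also receives $X_2A_2/2$.

Describe a belief by the probability of state 1. Every vector $(1/2,p)$ arises at $t=2$ under some strategy, and its successor has the form $(1/2,q)$. Suppose (5) holds at all these vectors, and let $\beta(q)$ be the probability of $B=1$. Type $x$ gains $x/2+1-2\beta(q)$ from choosing $A_2=1$.

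If $q>1/2$, then $\beta(q)=1$, both gains are negative, and $q=0$. If $q<1/2$, the same reasoning gives $q=1$. So $q=1/2$ for every $p$.

At $p=1/4$, type 0 must mix, which forces $\beta(1/2)=1/2$. At $p=3/4$, type 1 must mix, which forces $\beta(1/2)=3/4$. This is a contradiction.

## 8 Conclusion

Under (C1) and (C2), the decomposition of OTT is solvable along its own beliefs for all utilities, and it yields a sequential equilibrium. This covers almost all kernels with at least two states in each period, all games without common observations, and all standard structures after a small change of weights. Theorems 3 and 4 identify two settings in which (C2) is also necessary, once an observer is allowed.

We have not characterized the existence property for structures that violate (C1). Nor have we done so, without reports, for structures with a period that is neither a reset nor signaling.

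## Appendix: Proof of Lemma 4

We construct utilities that force the agents to play $g$ up to period $t$, and then require the observer to act differently at equal CIB beliefs. The tools are the quadratic scoring rule (Brier 1950) and an exact penalty.

### A.1 Constants

Choose $\ell:\Omega_{t+1}\to\mathbb R$ as follows. In case (a), require that for each $k$ some $D_{kz}\cdot\ell$ is nonzero. In case (b), require that two of the numbers $D_{1z}\cdot\ell$ have strictly opposite signs. The hypotheses make this possible. Each $D_{kz}$ sums to zero, so we may add a constant to $\ell$ and assume $p^*\cdot\ell=0$.

Let $\gamma_k(\theta)$ be the prescription $g_{c_k}$ with $\theta v_k$ added to agent $i_k$'s part. The map $F_t$ is affine in that part. Hence, for $z\in E_k$,
$$F_t(p_k,\gamma_k(\theta),z)\cdot\ell=\theta\,\kappa_{kz},\tag{8}$$
where $\kappa_{kz}$ is a positive multiple of $D_{kz}\cdot\ell$. Put
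$$K_k=\sum_{z\in E_k}|\kappa_{kz}|>0,\qquad L_k=\sum_{z\in E_k}\kappa_{kz}.$$

The segment $\{w(L_1,\dots,L_n):|w|\le1\}$ does not cover the box $\prod_k(-K_k,K_k)$. In case (a) this holds by dimension, and in case (b) because $|L_1|<K_1$. Choose $b=(b_k)$ in the box and off the segment.

Let $\mathcal P_\tau=\{p^g_c:c\in\mathcal C_\tau\}$, a finite set. Choose $\delta>0$ so small that two things hold for $|\theta|\le\delta$. First, $\gamma_k(\theta)$ is fully mixed. Second, for every feasible $c_kz$, the unique Euclidean-nearest point of $\mathcal P_{t+1}$ to $\bar F_t(p_k,\gamma_k(\theta),z)$ is $p^g_{c_kz}$.

For $\tau\le t$, $p=p^g_c\in\mathcal P_\tau$ and each original agent $j$, define a target set $\Gamma^{p,j}_\tau$ of prescriptions of agent $j$, restricted to types with $p(s^j)>0$. It is the singleton $\{g^j_c\}$, which is well defined because $g$ is regular. The only exceptions are
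$$\Gamma^{p_k,i_k}_t=\{g^{i_k}_{c_k}+\theta v_k:|\theta|\le\delta\}.$$

The $\ell^1$ distance to a polytope is a maximum of finitely many affine functions. Thus there are finitely many functions $e^{p,j}_{\tau,m}$ such that, for every prescription $\gamma^j$,
$$\operatorname{dist}(\gamma^j,\Gamma^{p,j}_\tau)=\max_m\sum_{s^j,a^j}p(s^j)\gamma^j(a^j\mid s^j)\,e^{p,j}_{\tau,m}(s^j,a^j).\tag{9}$$

### A.2 Utilities

The observer's action has the following components, and his utility is the sum of their payoffs.

- At each $\tau\le t+1$ he chooses a *label* $\hat p\in\mathcal P_\tau$ and receives $2\hat p(\omega_\tau)-\|\hat p\|_2^2$.
- At each $\tau\le t$, for every $p\in\mathcal P_\tau$ and every $j$, he chooses an index $m(p,j)$ and receives $e^{p,j}_{\tau,m(p,j)}(S^j_\tau,A^j_\tau)$.
- At $t+1$ he chooses $w\in\{-1,1\}$ and receives $w\,\ell(\omega_{t+1})$.

The original agents receive the sum of the following terms.

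- At each $\tau\le t$, agent $j$ pays the *penalty* $M_\tau e^{\hat p,j}_{\tau,m(\hat p,j)}(S^j_\tau,A^j_\tau)$, where $\hat p$ is the current label.
- At $t$, if the label is $p_k$, agent $i_k$ receives a *bonus* that depends on his type and action. Its expectation under $p_k$ and $\gamma_k(\theta)$ has slope $b_k$ in $\theta$. Such a bonus exists because $v_k$ is nonzero at some type of positive probability.
- At $t+1$, if the label is $p^*$, every original agent receives $-w\,\ell(\omega_{t+1})$.

All later utilities are zero. Choose $M_t,M_{t-1},\dots,M_1$ in this order. Take $M_\tau$ larger than the largest possible absolute value of an original agent's total utility from $\tau$ on, excluding the penalty at $\tau$.

### A.3 There is no SIB-BNE

Suppose there is one. It induces a compressed profile.

The observer's actions are unobserved and do not move the state. So each component of his action is myopically optimal at every common history of positive probability. Under a belief $p$, the expected score of a label $\hat p$ is $\|p\|_2^2-\|p-\hat p\|_2^2$. He therefore chooses a nearest label.

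**The targets are met.** Let $\tau\le t$, and suppose the original agents play $g$ before $\tau$ at all feasible histories. Then each $c\in\mathcal C_\tau$ has positive probability, the law of $\omega_\tau$ given $c$ is $p=p^g_c$, and the label is $p$.

Fix an agent $j$, write $\Gamma=\Gamma^{p,j}_\tau$, and let $\gamma$ be his equilibrium prescription at $c$. Let $U(\gamma')$ be his expected utility from $\tau$ on, given $c$ and excluding the penalty at $\tau$, when he uses $\gamma'$ at $c$ and nothing else changes. The function $U$ is affine, and its Lipschitz constant in $\ell^1$ is less than $M_\tau$.

The observer uses only indices that attain the maximum in (9) at $\gamma$. So the expected penalty is $M_\tau\operatorname{dist}(\gamma,\Gamma)$ at $\gamma$, and it is at most zero at every $\gamma'\in\Gamma$. The equilibrium condition gives
$$U(\gamma)-M_\tau\operatorname{dist}(\gamma,\Gamma)\ge U(\gamma')\qquad\text{for all }\gamma'\in\Gamma.$$
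Taking $\gamma'$ nearest to $\gamma$ shows that $\gamma\in\Gamma$. The same inequality then shows that $\gamma$ maximizes $U$ on $\Gamma$.

By induction, the agents play $g$ before $t$. At $c_k$ they play $\gamma_k(\theta_k)$, where $\theta_k$ maximizes agent $i_k$'s function $U$ over $[-\delta,\delta]$.

**The contradiction.** By the choice of $\delta$, the label at $c_kz$ is $p^*$ exactly when $z\in E_k$. Let $\bar w_{kz}$ be the mean of $w$ at that history. By (8), the slope of $U$ in $\theta$ is
$$b_k-\sum_{z\in E_k}\kappa_{kz}\bar w_{kz}.\tag{10}$$
Equation (8) also shows that the observer chooses $\bar w_{kz}=\operatorname{sign}(\theta_k\kappa_{kz})$ whenever $\theta_k\kappa_{kz}\ne0$.

If $\theta_k>0$, the slope is $b_k-K_k<0$. If $\theta_k<0$, it is $b_k+K_k>0$. Both contradict the optimality of $\theta_k$. Hence $\theta_k=0$, and (10) vanishes.

The agents thus play $g$ along $c_k$, up to and including period $t$. By (2), the CIB belief at $c_kz$, for $z\in E_k$, consists of $\pi^g_{c_kz}$ and the observer's component $p^*$. By hypothesis this is the same vector for all $k$ and all $z\in E_k$.

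The observer's strategy is SIB, so all these $\bar w_{kz}$ equal one number $\bar w\in[-1,1]$. Since (10) vanishes, $b_k=\bar wL_k$ for every $k$. This contradicts the choice of $b$. ∎
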